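# An Equivalence between the Lasso and Hinge-Loss Support Vector Machines with Offset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaggi proved that hard-margin and $\ell_2$-loss support vector machines (SVMs), with no offset or a regularized one, are equivalent to the Lasso. This leaves out the standard SVM, which has the hinge loss and an unregularized offset. We prove that it, too, is exactly equivalent to the Lasso. For any $n$ labeled points in $\mathbb R^d$, we construct a Lasso instance whose optimal solutions, restricted to their first $n$ coordinates and rescaled, are precisely the optimal dual solutions of the SVM. The instance has size $O(\operatorname{nnz}(X)+d+n\log n)$, where $\operatorname{nnz}(X)$ counts the non-zero entries of the data. No separating vector, rank assumption or limiting argument is needed.

The reduction also transfers approximate solutions, and it covers $\nu$-SVMs, support vector regression, and multi-class and structured SVMs. Furthermore, the SVM regularization path over any compact parameter range can be read off from the path of a single Lasso instance. The main tool is an identity for sorting networks: when their connecting equations are relaxed to suitably weighted least-squares terms, the minimal residual is exactly the squared distance to the polytope they describe.

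## 1 Introduction

The SVM and the Lasso are both trained by solving a convex quadratic program. An exact and cheap reduction between these programs lets each method use the solvers of the other. Jaggi [Jag14] gave such a reduction for SVMs whose dual asks for the shortest vector in the convex hull of the datapoints, and pointed out that the hinge-loss SVM does not have this form. He handles the offset by a constant feature. This regularizes the offset, and in general changes the classifier.

In this paper we remove both restrictions, and keep the reduction exact and of nearly linear size.

**Support Vector Machines.** We consider SVMs whose dual problem is

$$\min_{\alpha\in P}\ q(\alpha):=\|Z\alpha\|^2-2c^T\alpha , \tag{1}$$

where $Z\in\mathbb R^{d\times n}$, $c\in\mathbb R^n$, and $P\subset\mathbb R^n_{\ge0}$ is a non-empty polytope. The *standard SVM* [CV95], for points $X_i\in\mathbb R^d$, labels $y_i\in\{\pm1\}$ and a parameter $C>0$, is the case

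$$Z_i=y_iX_i,\qquad c=\mathbf 1,\qquad P=P_C:=\{\alpha\in[0,C]^n \mid y^T\alpha=0\}.$$

We write $k\ge1$ for the size of the smaller class. The problem treated in [Jag14] is the case where $c=\mathbf 0$ and $P$ is the unit simplex.

**Lasso.** As in [Jag14], the Lasso is the problem

$$\min_{\|x\|_1\le1}\ \|Ax-b\|^2 . \tag{2}$$

The penalized form is treated in Section 4.

**The Equivalence.** Our main result, Theorem 5, turns every standard SVM into one Lasso instance with

$$O(d+n\log 2k)\ \text{ columns and }\ O(\operatorname{nnz}(X)+d+n\log 2k)\ \text{ non-zero entries.}$$

Up to a positive factor, which is read off from any Lasso solution, the first $n$ coordinates of the optimal Lasso solutions are exactly the optimal solutions of (1). The size is linear in that of the input as soon as the average datapoint has $\log n$ non-zero features. The reverse reduction always has linear size.

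Reparameterizing the feasible set, as in [Jag14], cannot give such a result. The polytope $P_C$ has $\binom nk$ vertices, whereas an affine image of the $\ell_1$-ball in $\mathbb R^M$ has at most $2M$. We therefore encode $P_C$ in the objective function.

**Related Work.** The closest result is [Jag14, Theorem 3], which reduces the simplex case of (1) to the Lasso, given a vector that separates the data with positive margin. Zhou et al. [ZCS+15] extended the opposite reduction to the elastic net, again for the squared hinge loss without offset. De Loera, Haddock and Rademacher [DHR17] reduced linear programming to the minimum-norm point problem over a simplex in strongly polynomial time.

Strictly convex quadratic programs reduce to non-negative least squares by a classical method of Lawson and Hanson [LH74, Chapter 23]. Applied to (1), this method inverts a factor of $Z^TZ$, and so is unavailable whenever $n>d$. We borrow their device for absorbing a linear term (Proposition 8).

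Our objective function is a sparse variant of the forward-backward envelope of Patrinos, Stella and Bemporad [PSB14]. For box constraints, such a reformulation goes back to Li and Swetits [LS93]. The distance to a box has an obvious least-squares form, so a dense reduction for the hinge loss *without* offset can be assembled from these works.

For the offset we start from Goemans' sorting-network formulation of the permutahedron [Goe15]. See [KP11] for its generalization to reflections, [HL24] for the analogous formulation for monotone networks, and [LW14] for its use in quadratic programs. In these works the equations of the network are constraints. To our knowledge, the exact least-squares identity (Lemma 10) and the resulting reduction for the standard SVM are new.

**Notation.** We write $\triangle$ for the unit simplex and $\blacklozenge$ for the $\ell_1$-unit-ball, in the dimension given by the context. The columns of $Z$ are $Z_i$, and its rows are $Z_{j:}$. Distances and projections are Euclidean. The support function of $P$ is $f_P(t):=\max_{\alpha\in P}t^T\alpha$, and $\Pi(p)$ is the convex hull of all permutations of the vector $p$. A star marks an optimal value. Running times count arithmetic operations, comparisons and square roots.

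## 2 Support Vector Machines and Their Dual Polytopes

By the minimax theorem, (1) is the dual of

$$\min_{w\in\mathbb R^d}\ \tfrac12\|w\|^2+f_P(c-Z^Tw), \tag{3}$$

and $w^*=Z\alpha$ for every optimal $\alpha$. Appendix A recalls how the usual SVM variants fit this form, and how the offset is recovered. The reduction uses $P$ only through the following object.

**Definition 1.** A *least-squares description* of $P$ consists of a vector-valued affine map $\Lambda(v,u)$ and a number $B\ge1$ such that:

1. $\operatorname{dist}(v,P)^2=\min_{u\ge0}\|\Lambda(v,u)\|^2$ for all $v\in\mathbb R^n$;
2. this minimum is attained at some $u$ with $\|u\|_\infty\le B+2\operatorname{dist}(v,P)$, and $\|\alpha\|\le B$ for all $\alpha\in P$;
3. each $v_i$ occurs in at most two components of $\Lambda$.

Its *size* $s\ge n$ is the total number of variables, components and non-zero coefficients of $\Lambda$.

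For example, $\Lambda=(v-u_1,\ C-v-u_2)$ describes the interval $[0,C]$. Stacking descriptions and adding their numbers $B$ describes a product of polytopes, so the box $[0,C]^n$ has a description of size $O(n)$.

The difficulty is the equation $y^T\alpha=0$. Appending a multiple of $y^Tv$ to $\Lambda$ gives a function that vanishes exactly on $P_C$, but this function is not the squared distance.

**Proposition 2.** *The following SVMs on $n$ datapoints have dual polytopes with least-squares descriptions of the stated size.*

| Variant | Size $s$ |
|---|---|
| Hinge loss, free offset (standard SVM) | $O(n\log 2k)$ |
| Hinge loss, no offset or regularized offset | $O(n)$ |
| Hard margin or $\ell_2$-loss, free offset | $O(n)$ |
| $\nu$-SVM, with one or two classes | $O(n\log 2n)$ |
| Support vector regression, free offset, any $\varepsilon\ge0$ | $O(n\log 2n)$ |
| Multi-class SVM with $L$ classes | $O(nL)$ |

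*Moreover, if $f_P$ is computed by a $(\max,+)$-circuit with $n$ inputs and $m$ gates, then $P$ has a description of size $O(n+m)$.*

Here a circuit starts from $t_1,\dots,t_n$ and the constant $0$, and each gate takes the sum or the maximum of two earlier values. This covers structured SVMs whose loss is evaluated by a dynamic program such as the Viterbi algorithm.

The proof is given at the end of Section 3. It uses the theorem of Ajtai, Komlós and Szemerédi that $r$ numbers can be sorted by a fixed network of $O(r\log r)$ comparators [AKS83]. These networks do not depend on the datapoints, and we regard them as given. Batcher's simple networks [Bat68] can be used instead, at the cost of one more logarithmic factor.

## 3 The Equivalence

### 3.1 Warm-Up: From the Simplex to the $\ell_1$-Ball

One extra row forces a Lasso solution into the simplex. This is a variant of the translation argument in [Jag14], in which a constant feature plays the role of the separating vector.

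**Lemma 3.** *Suppose that $b$ and all columns of $A$ have length at most $D>0$, and let*
$$F(x):=\|Ax-b\|^2+D^2(4-\mathbf 1^Tx)^2 .$$
*If $x,\bar x\in\blacklozenge$ are distinct and $x\le\bar x$ coordinatewise, then $F(\bar x)<F(x)$. In particular, the minimizers of $F$ over $\blacklozenge$ are the minimizers of $\|Ax-b\|^2$ over $\triangle$.*

*Proof.* Throughout the convex set $\blacklozenge$ we have
$$\tfrac12\partial_jF=A_j^T(Ax-b)-D^2(4-\mathbf 1^Tx)\le 2D^2-3D^2<0 .$$
This gives the first claim. Any $x\in\blacklozenge$ lies below some $\bar x\in\triangle$: set its negative entries to zero, and add the missing mass to the last coordinate. On $\triangle$, the added term is the constant $9D^2$. ∎

### 3.2 (Lasso ⪯ SVM): From a Lasso Instance to a Standard SVM

As in [Jag14], we write $\blacklozenge$ as the image of the simplex in $\mathbb R^{2n}$ under $(\mathbf I\,|-\mathbf I)$. With a free offset there is no need to translate the data, so sparsity is preserved.

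**Proposition 4.** *Given $(A,b)$, label the $2n$ points $\pm A_i$ positive and the point $b$ negative. For every $C>0$, each optimal dual solution of this standard SVM has the form $\sigma\cdot(x,1)$ with $\sigma>0$ and $x\in\triangle$. The resulting vectors $(\mathbf I\,|-\mathbf I)x$ are exactly the optimal solutions of (2).*

*Proof.* The feasible points are $\sigma\cdot(x,1)$ with $x\in\triangle$ and $0\le\sigma\le C$. Their objective value is $\sigma^2\|(A\,|-A)x-b\|^2-4\sigma$. This is negative for small $\sigma>0$, so every optimal $\sigma$ is positive. For each fixed $\sigma>0$, the best $x$ are exactly those that minimize the Lasso objective. ∎

### 3.3 (SVM ⪯ Lasso): From an SVM to a Lasso Instance

Fix an instance of (1) and a description $(\Lambda,B)$ of $P$ of size $s$.

**The Equivalent Lasso Instance.** Let
$$\zeta:=1+\|Z\|_F^2,\qquad \gamma:=\frac1{4d\zeta}.$$
Besides $\alpha\ge0$ and $u\ge0$, we use free variables $w\in\mathbb R^d$ and $\eta\in\mathbb R^n$. With the abbreviations
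$$t:=c-Z^Tw,\qquad v:=\alpha+\gamma t,$$
define

$$\Psi:=\frac1\gamma\|\Lambda(v,u)\|^2-\gamma\|t\|^2-2t^T\alpha-\|w\|^2+4\|w-Z\alpha\|^2+\gamma\|\eta-Z^Tw\|^2 . \tag{4}$$

Writing $w=w^+-w^-$ and $\eta=\eta^+-\eta^-$ makes $\Psi$ a function of
$$\xi=(\alpha,w^+,w^-,\eta^+,\eta^-,u)\in\mathbb R^M_{\ge0},\qquad M=O(d+s).$$
Proposition 6 below gives an explicit sparse matrix $G$ and a vector $h$ with

$$\Psi(\xi)=\|G\xi\|^2-2h^T\xi+\Psi(\mathbf 0). \tag{5}$$

Let $R:=M(2\zeta B+\|c\|)$, and let $D\ge1$ bound the column lengths of $R\binom{G}{h^T}$. The Lasso instance has the variables $x=(x',x_{M+1})\in\mathbb R^{M+1}$ and the data

$$\tilde A:=\begin{pmatrix}RG&\mathbf 0\\ Rh^T&0\\ D\mathbf 1^T&D\end{pmatrix},\qquad \tilde b:=\begin{pmatrix}\mathbf 0\\1\\4D\end{pmatrix}. \tag{6}$$

We denote its objective by $F(x):=\|\tilde Ax-\tilde b\|^2$.

**Geometric Intuition.** A point $\alpha$ solves (1) exactly when a gradient step from $\alpha$, projected onto $P$, returns to $\alpha$. For $w=Z\alpha$, the point $v$ is this gradient step. An ordinary quadratic penalty lets its minimizer drift out of $P$. In (4) only $v$ drifts, and the subtracted terms compensate for the drift exactly. This is why we need the true Euclidean distance. The variables $w$ and $\eta$ keep the matrix sparse.

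**Properties of the Constructed Lasso Instance.**

**Theorem 5.** *For every instance of (1) and every least-squares description of $P$ of size $s$, the Lasso instance (6) has the following properties.*

1. *It has $O(d+s)$ columns and $O(\operatorname{nnz}(Z)+d+s)$ rows and non-zero entries. It can be computed in time $O(\operatorname{nnz}(Z)+d+s)$.*
2. *All its optimal solutions $x$ lie in $\triangle$ and give the same value $\tau:=1-Rh^Tx'>0$. Moreover,*
$$\Big\{\tfrac R\tau\,(x_1,\dots,x_n)\ \Big|\ x\text{ optimal for the Lasso}\Big\}=\operatorname*{argmin}_{\alpha\in P}q(\alpha).$$
3. *From any $x\in\blacklozenge$ one can compute, in linear time plus one projection onto $P$, a point $\hat\alpha\in P$ with*
$$\|Z\hat\alpha-w^*\|^2\le q(\hat\alpha)-q^*\le\kappa\,\big(F(x)-F^*\big),\qquad\kappa:=\big(1+\Psi(\mathbf 0)-q^*\big)^2 .$$

*For the standard SVM one can take $s=O(n\log2k)$, and then $\kappa$ is bounded by a polynomial in $n$, $d$, $C$ and $\|X\|_F$.*

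*Proof.* We use Propositions 6, 7 and 8 below. Part 1 follows from Proposition 6.

For part 2, put $V:=\Psi(\mathbf 0)-q^*$ and
$$J(z):=\|Gz\|^2+(1-h^Tz)^2 .$$
By Lemma 3, the Lasso solutions are the minimizers of $J(Rx')$ over $x\in\triangle$. Here $z=Rx'$ ranges over all $z\ge0$ with $\|z\|_1\le R$.

By Proposition 8, the minimizers of $J$ over all $z\ge0$ are the points $\xi/(1+V)$, where $\xi$ minimizes $\Psi$. They satisfy $1-h^Tz=1/(1+V)$. By Proposition 7, the $\alpha$-part of every such $\xi$ solves (1), and every solution of (1) occurs in such a $\xi$ with $\|\xi\|_1\le R$. Thus the bound $\|z\|_1\le R$ changes neither the minimum of $J$ nor the set of vectors $\alpha$ obtained. This proves part 2, with $\tau=1/(1+V)$.

For part 3, move $x$ to $\bar x\in\triangle$ as in Lemma 3, and let $z:=R\bar x'$. Then $J(z)-J^*\le F(x)-F^*$. Proposition 8 gives a multiple $\xi\ge0$ of $z$ with $\Psi(\xi)-q^*\le\kappa\,(J(z)-J^*)$. Let $\hat\alpha$ be the projection of the corresponding $v$ onto $P$. Then $q(\hat\alpha)\le\Psi(\xi)$ by Proposition 7. For an optimal $\alpha^*$ we also have
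$$q(\hat\alpha)-q^*=\nabla q(\alpha^*)^T(\hat\alpha-\alpha^*)+\|Z\hat\alpha-w^*\|^2,$$
and the first summand is non-negative.

The claims on the standard SVM are proved together with Proposition 2. ∎

**Proposition 6 (The objective is a sparse sum of squares).** *Equation (5) holds for a matrix $G$ that is independent of $c$ and has $O(\operatorname{nnz}(Z)+d+s)$ rows and non-zero entries. Both $G$ and $h$ can be computed within this time.*

*Proof.* In (4), the two terms $\pm\gamma\|Z^Tw\|^2$ cancel. Let $d_i\le d$ be the number of non-zero entries of $Z_i$. We have the identities
$$2w^TZ\alpha-\|w\|^2+4\|w-Z\alpha\|^2=\|2Z\alpha-\tfrac32w\|^2+\tfrac34\|w\|^2,$$
$$\frac1d\sum_{Z_{ji}\ne0}(\eta_i-dZ_{ji}w_j)^2=\sum_i\frac{d_i}d\eta_i^2-2\eta^TZ^Tw+d\sum_j\|Z_{j:}\|^2w_j^2 .$$
Together they give

$$\begin{aligned}\Psi={}&\frac1\gamma\|\Lambda(v,u)\|^2+\|2Z\alpha-\tfrac32w\|^2+\frac\gamma d\sum_{Z_{ji}\ne0}(\eta_i-dZ_{ji}w_j)^2\\&+\gamma\sum_i\Big(1-\frac{d_i}d\Big)\eta_i^2+\sum_j\Big(\frac34-\gamma d\|Z_{j:}\|^2\Big)w_j^2\\&-2c^T(\alpha-\gamma Z^Tw)-\gamma\|c\|^2 .\end{aligned} \tag{7}$$

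Since $\gamma d\|Z_{j:}\|^2\le\frac14$, the first two lines are a sum of squares of affine functions of $\xi$. Their linear parts are the rows of $G$. The last line is affine. Each $v_i$ involves $1+2d_i$ entries of $\xi$ and occurs in at most two components of $\Lambda$. The bounds on size and time follow. ∎

**Proposition 7 (Minimizing $\Psi$ solves the SVM).** *Let $\xi\ge0$, and let $\beta$ be the projection of $v$ onto $P$. Then*
$$\Psi(\xi)\ge q(\beta)+\frac1{2\gamma}\|\alpha-\beta\|^2 .$$
*Every solution $\alpha$ of (1) extends to some $\xi\ge0$ with $\Psi(\xi)=q^*$ and $\|\xi\|_1\le R$. Consequently $\min_{\xi\ge0}\Psi=q^*$, and the $\alpha$-part of every minimizer solves (1).*

*Proof.* By Definition 1,
$$\tfrac1\gamma\|\Lambda(v,u)\|^2\ge\tfrac1\gamma\|\alpha+\gamma t-\beta\|^2=\tfrac1\gamma\|\alpha-\beta\|^2+2t^T(\alpha-\beta)+\gamma\|t\|^2 .$$
Also $-2t^T\beta-\|w\|^2=q(\beta)-\|w-Z\beta\|^2$. Substituting both into (4) gives
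$$\Psi\ge q(\beta)+\tfrac1\gamma\|\alpha-\beta\|^2-\|w-Z\beta\|^2+4\|w-Z\alpha\|^2 .$$
The claimed inequality follows because
$$\|w-Z\beta\|^2\le2\|w-Z\alpha\|^2+2\zeta\|\alpha-\beta\|^2\qquad\text{and}\qquad2\zeta\le\tfrac1{2\gamma}.$$

Now let $\alpha$ be optimal, and set $w:=Z\alpha$ and $\eta:=Z^Tw$. Then $t=-\frac12\nabla q(\alpha)$ lies in the normal cone of $P$ at $\alpha$. So $v$ projects to $\alpha$, and $\operatorname{dist}(v,P)=\gamma\|t\|$. With $u$ chosen as in Definition 1, we get
$$\Psi=-2t^T\alpha-\|w\|^2=q(\alpha).$$
The vectors $\alpha,w,\eta$ have length at most $\zeta B$. Furthermore, $\gamma\|t\|\le(\|c\|+B)/4$, so $\|u\|_\infty\le2B+\|c\|$. After splitting $w$ and $\eta$ into their positive and negative parts, every entry of $\xi$ is at most $R/M$. ∎

**Proposition 8 (Rescaling absorbs the linear term).** *The minimizers of $J$ over $z\ge0$ are exactly the points $\xi/(1+V)$, where $\xi$ minimizes $\Psi$ over $\xi\ge0$. They satisfy*
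$$1-h^Tz=J^*=\frac1{1+V}.$$
*For every $z\ge0$ there is an explicit $\theta\ge0$ with $\Psi(\theta z)-q^*\le(1+V)^2\,(J(z)-J^*)$.*

*Proof.* The function $\psi(\xi):=\|G\xi\|^2-2h^T\xi$ has minimum $-V\le0$ over $\xi\ge0$. Let $z\ge0$. If $h^Tz\le0$, put $\theta:=0$. Otherwise $Gz\ne0$, because $\psi$ is bounded below, and we put $\theta:=h^Tz/\|Gz\|^2$. In both cases
$$V_z:=\theta\,h^Tz=-\psi(\theta z)\in[0,V].$$
We claim that

$$J(z)\ge\frac1{1+V_z}\ge\frac1{1+V}. \tag{8}$$

If $h^Tz\le0$, this is clear from $J(z)\ge1$. Otherwise $J(z)=a^2/V_z+(1-a)^2$ with $a=h^Tz$, and the minimum of this expression over $a\in\mathbb R$ is $1/(1+V_z)$.

If $\xi$ minimizes $\psi$, then optimality along its ray gives $\|G\xi\|^2=h^T\xi=V$. Hence $\xi/(1+V)$ attains equality in (8). Conversely, $J$ is strictly convex in $(Gz,h^Tz)$, so all its minimizers $z$ share these values. Therefore $\psi((1+V)z)=-V$ for each of them.

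Finally, by (8),
$$\Psi(\theta z)-q^*=V-V_z=(1+V)(1+V_z)\Big(\frac1{1+V_z}-\frac1{1+V}\Big)\le(1+V)^2\big(J(z)-J^*\big).\qquad∎$$

**Distances from Sorting Networks.** It remains to construct the descriptions in Proposition 2. The idea is to replace each piece of wire in a sorting network by a spring. Since the gates preserve Euclidean length, the whole network then acts as one spring that is equally stiff in all directions.

A *network* has $N\ge n$ wires and gates $1,\dots,m$. Gate $g$ acts at time $g$ on an ordered pair of wires, by a map $\varphi:\mathbb R^2\to\mathbb R^2$. This map is either orthogonal and linear, or it is the *comparator* $\varphi(r)=(\max\{r_1,r_2\},\min\{r_1,r_2\})$. Wires $n+1,\dots,N$ are *auxiliary*. For $t\in\mathbb R^n$, let $\Phi(t)\in\mathbb R^N$ be the output on input $(t,\mathbf 0)$.

Every wire runs from time $0$ to time $T:=m+1$, and its gates cut it into *segments*. There are $N+2m$ segments in total. The duration of segment $e$ is $\ell_e\ge1$.

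Each gate has a convex *cone* of pairs $(a,a')\in\mathbb R^2\times\mathbb R^2$, with $a$ on its input side and $a'$ on its output side. For a linear gate, the cone is given by $a'=\varphi(a)$. For a comparator, following [Goe15], it consists of the pairs

$$a=(\sigma+\rho_1,\ \sigma+\rho_2),\qquad a'=(\sigma+\rho_1+\rho_2,\ \sigma),\qquad\sigma\in\mathbb R,\ \ \rho_1,\rho_2\ge0 . \tag{9}$$

For all $r\in\mathbb R^2$ and all $(a,a')$ in the cone,

$$(r,\varphi(r))\text{ lies in the cone},\qquad r^Ta\le\varphi(r)^Ta',\qquad\|a\|\le\|a'\| . \tag{10}$$

This is immediate for linear gates. For a comparator, the first claim follows by taking $\sigma=\min\{r_1,r_2\}$. The second reduces to $\rho_1r_1+\rho_2r_2\le(\rho_1+\rho_2)\max\{r_1,r_2\}$. The third follows from the second with $r=a$.

**Definition 9.** Fix a network and $p\in\mathbb R^N$. A *lift* of $\beta\in\mathbb R^n$ assigns a number $\beta_e$ to each segment such that:

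- the first segment of wire $i\le n$ carries $\beta_i$;
- the last segment of wire $i\le N$ carries $p_i$;
- the four numbers at each gate form a point of its cone.

The network and $p$ *represent* $P$ if every vertex of $P$ has a lift, and $p^T\Phi(t)\le f_P(t)$ for all $t\in\mathbb R^n$.

**Lemma 10 (Distance identity).** *If a network and $p$ represent $P$, then $P$ has a least-squares description of size $O(N+m)$, with $B=\max\{1,2\|p\|\}$ and $\|\Lambda(v,\mathbf 0)\|^2\le2T(\|v\|^2+\|p\|^2)$.*

*Proof.* Choose independently a point in the cone of each gate, and a real starting value for each auxiliary wire. We parameterize these choices linearly by $u\ge0$, using (9) and writing real numbers as differences. This takes four variables per gate and two per auxiliary wire. Let wire $i\le n$ start at $v_i$, and let wire $i\le N$ end at $p_i$.

Every segment now has one value at its earlier end and one at its later end. Let $\delta_e$ be the former minus the latter, and let $\Lambda$ have the components $\sqrt{T/\ell_e}\,\delta_e$. The size bound, the bound on $\Lambda(v,\mathbf 0)$ and condition 3 of Definition 1 are immediate. We must show that

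$$\min_{u\ge0}\ T\sum_e\frac{\delta_e^2}{\ell_e}=\operatorname{dist}(v,P)^2 . \tag{11}$$

Let $\beta$ be the projection of $v$ onto $P$, and in this proof let $t:=v-\beta$. Then $f_P(t)=t^T\beta$. Run the network on $(t,\mathbf 0)$, and let $t_e$ be the value carried by segment $e$. During each of the $T$ unit time intervals, the vector of wire values has length $\|t\|$. Hence

$$\sum_e\ell_et_e^2=T\|t\|^2 . \tag{12}$$

*Lower bound.* Let $u\ge0$ be arbitrary, and group the terms of $\sum_et_e\delta_e$ by time. Time $0$ contributes $t^Tv$, and time $T$ contributes $-p^T\Phi(t)$. A gate that receives $r$ in the run contributes $\varphi(r)^Ta'-r^Ta$, which is non-negative by (10). Therefore
$$\sum_et_e\delta_e\ge t^Tv-p^T\Phi(t)\ge t^Tv-f_P(t)=\|t\|^2 .$$
The Cauchy–Schwarz inequality and (12) now give
$$\|t\|^4\le\|t\|^2\cdot T\sum_e\delta_e^2/\ell_e .$$
This proves "$\ge$" in (11), the case $t=\mathbf 0$ being trivial.

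*Upper bound.* The cones are convex, so $\beta$ has a lift $(\beta_e)$. To an end of segment $e$ at time $j$, assign the value
$$\beta_e+\Big(1-\frac jT\Big)t_e .$$
At time $0$ this gives $v_i$ on wire $i\le n$, and at time $T$ it gives $p$. At gate $g$ it gives a point of the cone plus $(1-g/T)\cdot(r,\varphi(r))$, which lies in the cone by (10). So these values come from some $u\ge0$. They satisfy $\delta_e=\ell_et_e/T$, and (12) yields $T\sum_e\delta_e^2/\ell_e=\|t\|^2$.

By the last claim in (10), the vector of wire values of a lift has length at most $\|p\|$ at all times. Thus $\|\alpha\|\le\|p\|$ on $P$, and the values just assigned are at most $\|p\|+\|t\|$ in absolute value. Each entry of $u$ can therefore be taken to be at most $2\|p\|+2\|t\|$. ∎

**Lemma 11.**

1. *If a comparator network on $n$ wires maps every permutation of $p$ to $p$, then the network and $p$ represent $\Pi(p)$.*
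2. *If $f_P$ is computed by a $(\max,+)$-circuit with $m$ gates, then $P$ is represented by a network with $O(n+m)$ wires and gates.*

*Proof.* For part 1, running the network on a vertex gives a lift of that vertex, by (10). Moreover $\Phi(t)$ is a permutation of $t$, so $p^T\Phi(t)\le f_{\Pi(p)}(t)$.

For part 2, we store each value $r$ of the circuit on a wire as $\sigma r$, with a known scale $\sigma>0$. The constant $0$ is stored on an auxiliary wire. A rotation with a fresh auxiliary wire,
$$(\sigma r,0)\mapsto(\sigma r\cos\vartheta,\ \sigma r\sin\vartheta),\qquad 0<\vartheta<\tfrac\pi2,$$
copies a value, or lowers its scale by any desired factor. To simulate a circuit gate, we first produce copies of its operands at equal scales. We then apply a comparator for a maximum, or the map $a\mapsto(a_1+a_2,\,a_1-a_2)/\sqrt2$ for a sum. The second output is never used again. If the result ends on wire $o$ at scale $\sigma$, put $p:=\mathbf e_o/\sigma$. Then $p^T\Phi(t)=f_P(t)$.

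Let $\beta$ be a vertex of $P$. Its normal cone has non-empty interior. Each comparator acts as the identity or as the swap, and each of the finitely many resulting patterns is valid on a closed set of inputs. So one pattern is valid on a non-empty open subset $U$ of the normal cone.

Fix this pattern, which makes all gates orthogonal, and run $p$ backwards through the network. The value on a segment is then the coefficient with which that segment enters the final inner product with $p$. Unused outputs have coefficient zero. Stored values have non-negative coefficients, since they enter later stored values only with non-negative factors. Hence at each comparator $a'=(a'_1,0)$ with $a'_1\ge0$, and $a$ is a permutation of $a'$. This pair lies in the cone.

We have thus lifted a vector $\beta'$ with $t^T\beta'=f_P(t)=t^T\beta$ for all $t\in U$. It follows that $\beta'=\beta$. ∎

*Proof of Proposition 2.* The claim on circuits follows from Lemmas 10 and 11. With a sorting network, and with $p$ in decreasing order, the same lemmas describe any $\Pi(p)\subset\mathbb R^n$ in size $O(n\log 2n)$.

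Suppose that $p=(C,\dots,C,0,\dots,0)$ has $k$ non-zero entries. Split the wires $k+1,\dots,n$ into at most $n/k$ blocks of at most $k$ wires. For each block in turn, sort the first $k$ wires together with that block, in decreasing order. This moves the $k$ largest inputs to the first $k$ wires, using $O(n\log2k)$ comparators. So $\Pi(p)$ has a description of size $O(n\log2k)$. For $k=1$ we obtain a description of linear size for any scaled simplex.

For the standard SVM, replace $\alpha_i$ by $C-\alpha_i$ on the smaller class. This isometry maps $P_C$ onto
$$\{\beta\in[0,C]^n\mid\mathbf 1^T\beta=kC\}=\Pi(p).$$
Substituting the isometry into $\Lambda$, and increasing $B$ by $C\sqrt n$, gives a description of $P_C$. By Appendix A, each remaining polytope in the table is a box, a polytope $P_C$, or a product of simplices or of polytopes $\Pi(p)$. The stated sizes follow.

For the bound on $\kappa$ in Theorem 5, note that $q^*\ge-2nC$. Moreover, by Lemma 10,
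$$\Psi(\mathbf 0)\le\gamma^{-1}\|\Lambda(\gamma\mathbf 1,\mathbf 0)\|^2=O\big(d\,\zeta\,(1+C)^2\,n^2\log2k\big).\qquad∎$$

## 4 Implications & Remarks

### 4.1 Algorithms and Support Vectors

By Theorem 5 and Proposition 4, an exact solver for either problem solves the other in one call, on an instance of nearly the same size. The support vectors of the recovered SVM solution are precisely the active variables among the first $n$ Lasso coordinates. Hence a safe screening rule that discards one of these columns proves that the corresponding point is not a support vector. The auxiliary coordinates need not be sparse.

For solvers whose cost depends on the accuracy through $\log(1/\varepsilon)$, the factor $\kappa$ only adds $\log\kappa$ to this term. Rates that are polynomial in $1/\varepsilon$ can lose polynomial factors, and we make no claim of a practical speed-up.

### 4.2 Kernels

Suppose that only $K=Z^TZ$ is available. Substitute $w=Z\alpha$ and $\eta=K\alpha$ in (4), and take $\zeta=1+\operatorname{tr}K$ and $\gamma=1/(4\zeta)$. Then
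$$\Psi(\alpha,u)=q(\alpha)-\gamma\|c-K\alpha\|^2+\tfrac1\gamma\big\|\Lambda(\alpha+\gamma(c-K\alpha),u)\big\|^2 .$$
After minimizing over $u$, this is twice the forward-backward envelope [PSB14] of $q/2$ on $P$. Since $K-\gamma K^2\succeq0$, the function $\Psi$ is convex and hence of the form (5). The proofs of Propositions 7 and 8 apply unchanged. We obtain an equivalent Lasso instance with $O(s)$ columns, whatever the dimension of the feature space. Its inner products $\tilde A^T\tilde A$ and $\tilde A^T\tilde b$ are computed from $K$.

### 4.3 The Penalized Lasso and Regularization Paths

Jaggi [Jag14, Section 4.5] raised the problem of relating the regularization paths of the two methods. Our matrix $G$ does not depend on $c$, which lets us embed the SVM path in a Lasso path. Consider

$$\min_x\ \|Hx\|^2+(\mathbf 1^Tx-1)^2+2\mu\sum_ja_j|x_j| , \tag{13}$$

with positive weights $a_j$. In the variables $a_jx_j$ this is an ordinary penalized Lasso.

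**Lemma 12.** *Let the columns of $H$ have length at most $D$, and let $\lambda>0$ satisfy $\lambda a_j\ge D^2$ for all $j$. Let $S_\lambda$ be the set of minimizers of $\|Hx\|^2+2\lambda a^Tx$ over $\triangle$. Then $\omega:=\|Hx\|^2+\lambda a^Tx$ is constant on $S_\lambda$. With $\tau:=1/(1+\omega)$, the solution set of (13) for $\mu=\lambda\tau$ is $\tau S_\lambda$.*

*Proof.* By strict convexity in $Hx$, both $Hx$ and $a^Tx$ are constant on $S_\lambda$. For $x\in S_\lambda$, optimality gives $H^THx+\lambda a\ge\omega\mathbf 1$, with equality on the support of $x$.

Half the gradient of the smooth part of (13) at $\tau x$ is $r:=\tau(H^THx-\omega\mathbf 1)$. Since $\omega>0$ and $(H^THx)_j\le D^2$, we have
$$-\mu a_j\le r_j<\mu a_j ,$$
with equality on the left on the support of $x$. So $\tau x$ solves (13).

Any other solution $\tilde x$ has the same fitted values. Thus $\mathbf 1^T\tilde x=\tau$, and the half-gradient is again $r$. A negative entry $\tilde x_j$ would require $r_j=\mu a_j$, so $\tilde x\in\tau\triangle$. For $x\in\triangle$, the objective of (13) at $\tau x$ equals $\tau^2(\|Hx\|^2+2\lambda a^Tx)$ plus a constant. Hence $\tilde x\in\tau S_\lambda$. ∎

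For a single SVM instance, let $H$ consist of all but the last row of $\tilde A-\tilde b\mathbf 1^T$, and let $a=\mathbf 1$. Then $S_\lambda$ is the solution set of the Lasso (6) for every $\lambda$, and $\mu=\lambda/(1+J^*+\lambda)$. So the penalized Lasso also solves the SVM, for any penalty $\mu\in[D^2/(1+D^2),1)$, where $D>0$ now bounds the columns of $H$.

**Corollary 13.** *For any labeled dataset and any $0<C_0<C_1$, one can construct a single instance of (13), within the size and time bounds of Theorem 5, and a number $R$ with the following property. There is a continuous, strictly monotone function $\mu(C)$ on $[C_0,C_1]$ such that the optimal dual solutions of the standard SVM with parameter $C$ are exactly the vectors*
$$\frac{CR}{\mathbf 1^Tx}\,(x_1,\dots,x_n),\qquad x\text{ optimal for (13) with penalty }\mu(C).$$

*Proof.* Put $\lambda=1/C$. A vector $\alpha$ solves the SVM exactly when $\alpha/C$ solves (1) with $P=P_1$ and $c=\lambda\mathbf 1$. For these instances, (7) has the form
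$$\Psi(\xi)=\|G\xi-g\|^2-2\lambda h_1^T\xi+\text{const},$$
where $G$, $g$ and $h_1$ do not depend on $\lambda$. Choose $R$ as in Section 3.3 for $\lambda=1/C_0$, and set
$$H:=(RG\,|\,\mathbf 0)-g\mathbf 1^T,\qquad a:=W\mathbf 1-R\,(h_1,0).$$
Take $W$ so large that $a>0$ and the hypothesis of Lemma 12 holds for $\lambda=1/C_1$. On $\triangle$ we have $\Psi(Rx')=\|Hx\|^2+2\lambda a^Tx+\text{const}$. Proposition 7 and Lemma 12 now give the stated solution sets.

The values $Hx$ and $a^Tx$ on $S_\lambda$ are unique, and so by compactness they are continuous in $\lambda$. Hence $\mu$ is continuous. It is injective, because $\mu$ determines $\tau=\mathbf 1^T\tilde x$ and thus $\lambda=\mu/\tau$. So it is strictly monotone.

Finally, the term $g\mathbf 1^T$ can be dense. The matrix $H$ has the stated size when stored as a sparse matrix plus this rank-one term, and the size and time bounds of the corollary refer to that representation. ∎

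## 5 Conclusions

The equivalence between SVMs and the Lasso requires neither the squared loss nor a regularized offset. It holds exactly, at nearly linear size, for the standard SVM and for the other variants in Proposition 2. We do not know whether $P_C$ has a least-squares description of size $O(n)$, which would remove the last logarithm. We also leave open whether the error factor $\kappa$ can be reduced enough to transfer the rates of first-order methods without loss.

## A SVM Variants of the Form (1)

These dual problems are standard; see [SS02] and [CS01]. We write $w_0$ for the offset and $r_+:=\max\{r,0\}$.

**Hinge loss.** Linear programming duality gives
$$\min_{w_0}\ C\sum_i(t_i-y_iw_0)_+=f_{P_C}(t).$$
With $t=\mathbf 1-Z^Tw$, problem (3) is therefore the standard SVM. Without offset, $P=[0,C]^n$. A regularized offset is an additional constant feature.

To recover the offset, let $n_+$ be the size of the positive class. As a function of $w_0$, the loss has initial slope $-Cn_+$, and the slope increases by $C$ at each number $y_i-X_i^Tw^*$. So the $n_+$-th smallest of these numbers is an optimal offset.

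**Support vector regression.** For real targets $y_i$, the $\varepsilon$-insensitive loss is a sum of two hinge terms per point. This is the previous case on $2n$ points, with $Z=(X\,|-X)$, $c=(y-\varepsilon\mathbf 1,\,-y-\varepsilon\mathbf 1)$, and class labels $(\mathbf 1,-\mathbf 1)$.

**$\nu$-SVM.** For $0<\nu\le2k/n$, the loss is
$$\min_{\rho,w_0}\ -\nu\rho+\frac1n\sum_i\big(\rho-y_i(X_i^Tw+w_0)\big)_+ .$$
It equals $f_P(-Z^Tw)$, where $P$ consists of the $\alpha\in[0,1/n]^n$ whose entries sum to $\nu/2$ on each class. Each of the two factors of $P$ is a polytope $\Pi(p)$, where all entries of $p$ except at most one are $1/n$ or $0$. The one-class version has a single such factor.

**Hard margin and $\ell_2$-loss with free offset.** Minimizing $\frac12\|w\|^2-\rho$ subject to $y_i(X_i^Tw+w_0)\ge\rho$ gives $c=\mathbf 0$. Here $P$ is the product of two simplices, each scaled by $\frac12$. The $\ell_2$-loss replaces $Z$ by $\binom{Z}{\mathbf I/\sqrt C}$, as in [Jag14, Lemma 2].

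**Multi-class and structured SVMs.** The multi-class loss is $C\sum_i\max_lt_{il}$, where $t_{il}=[l\ne y_i]-(w_{y_i}-w_l)^TX_i$. This is the support function of a product of $n$ scaled simplices in $\mathbb R^L$. The matrix $Z$ has $Ld$ rows and $O(L\operatorname{nnz}(X))$ non-zero entries. For a structured SVM, $t=c-Z^Tw$ collects the local scores, which are affine in $w$, and the dynamic program for the loss is the circuit for $f_P$.
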